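# The Optimal Learning Curve of Jointly Sparse Multitask Networks With Rate-Limited Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nodes that estimate different sparse vectors with a common support can lower their error by cooperating. This work determines, with its leading constant, the smallest worst-case error that any strategy can reach when links carry finitely many bits per sample. There are $N$ nodes, $L$ taps of which $s$ are active, and $n$ samples per node. For spatially independent regressors and any strongly connected directed network, the optimal total error is $2s\Phi_n/n$ to first order, where $\Phi_n$ is an explicit packing functional of the link rates. For a common source and fully connected nodes that each broadcast $b$ bits per sample, a different law holds, in which $\Phi_n$ is replaced by
$$\max\Big\{\log\frac Ls,\ \frac{N\log(L/n)}{1+(N-1)(1-4^{-b})}\Big\}.$$
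One bit per sample can thus be almost useless in the first model, while it comes within a factor $4/3$ of centralized processing in the second. Both laws are attained by online algorithms. Both converses allow arbitrary interaction and computation.

**Index Terms**

Multitask networks, joint sparsity, online learning, minimax risk, communication constraints, common source.

## I. Introduction

Adaptive networks solve estimation problems from streaming data through local exchanges [2]. In multitask networks the nodes seek different but related parameter vectors [3]. One such relation is joint sparsity: the vectors have unrelated values on a common support.

LMS strategies for this setting were proposed in [4], [5]. Jin, Chen, Richard and Chen [1] introduced a proximal strategy based on the $\ell_{\infty,1}$-norm, in which each node sends $L$ real numbers per instant. They studied its stability and bias, and left weighted connections for future work. Their work raises two questions. First, how much can a given network gain from joint sparsity, and how much communication does this take? Second, their analysis assumes spatially independent regressors, whereas their channel identification example has one source feeding all sensors. Does this difference matter?

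For a single node, the minimax error is asymptotically $2s\log(L/s)/n$ [6], [7]. With centralized data, the error per node is of order $(s/n)(1+\log(L/s)/N)$ [8]. In [9], comparable guarantees are obtained by sending $L$ real numbers per node to a fusion center. In [10], [11], thresholding schemes recover the support of a single shared vector with sublinear communication. The authors of [10] ask for tight lower bounds and for an extension to different vectors with a common support. The lower bounds of [12], [13] concern a single task with weak signals. In [14], [15], the cost of set disjointness and intersection with independent inputs is found up to logarithmic factors. In [16], cuts characterize bandwidth-limited stochastic optimization, again up to logarithmic factors. In our problem the entire benefit of cooperation is a logarithmic factor, so results of that precision cannot measure it.

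The contributions of this work are as follows:

- We find the minimax learning curve of every strongly connected directed network with independent regressors and arbitrary link rates.
- We find the minimax learning curve of fully connected broadcast networks with a common source.
- We give online algorithms that attain both curves.

To our knowledge, neither law was known, even for two nodes. Several tools are borrowed. The algorithms use debiasing as in [9], iterative hard thresholding [22], censoring [10], [18], and compression for testing [19]. The converses start from the rectangle and direct-sum arguments of [12], [17]. The common-source converse also uses Maurey's sampling method [20] and an information bound on selection bias in the spirit of [21].

**Notation.** Boldface letters denote vectors and matrices, $[\cdot]_m$ is the $m$-th entry, and $\|\cdot\|$ is the Euclidean norm. We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. Logarithms, mutual information $I$ and divergence $\mathrm{KL}$ are in base $e$. The letter $C$ denotes absolute constants.

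## II. Problem Formulation

At instant $n$, node $k\in[N]$ observes a regressor $\boldsymbol x_{k,n}\in\mathbb R^L$ and
$$d_{k,n}=\boldsymbol x_{k,n}^\top\boldsymbol w_k^\star+z_{k,n}.\tag{1}$$
We use **A1** together with either **A2** or **A2′**.

**A1** (*Gaussian data*): $\boldsymbol x_{k,n}\sim\mathcal N(\boldsymbol 0,\boldsymbol I_L)$ and $z_{k,n}\sim\mathcal N(0,1)$, independently over time. The noises are independent across nodes and of the regressors.

**A2** (*Independent regressors*): The regressors are independent across nodes.

**A2′** (*Common source*): $\boldsymbol x_{k,n}=\boldsymbol x_n$ for all $k$.

Known unequal variances are removed by scaling. The error below is then the sum of the misadjustments of the nodes.

The class $\mathcal W$ consists of all $(\boldsymbol w_1^\star,\dots,\boldsymbol w_N^\star)$ supported in a common set of at most $s$ taps, with $\|\boldsymbol w_k^\star\|^2\le L$. Requiring exactly equal supports, as in [1], changes nothing. Indeed, such parameters are dense in $\mathcal W$, and the risk is lower semicontinuous by Fatou's lemma.

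A directed link $(k,l)$ of rate $b_{kl}>0$ carries $\lfloor nb_{kl}\rfloor-\lfloor(n-1)b_{kl}\rfloor$ bits at instant $n$. The messages and the estimate $\boldsymbol w_{k,n}$ of a node may be any functions of its data, the messages it has received, and shared randomness. The optimal learning curve is
$$R_n^\star\triangleq\inf_{\text{strategies}}\ \sup_{\mathcal W}\ \sum_{k=1}^N\mathbb E\|\boldsymbol w_{k,n}-\boldsymbol w_k^\star\|^2.\tag{2}$$
Define
$$\Lambda\triangleq\log\frac Ls,\qquad\beta_{kl}(n)\triangleq\log_+\frac{L}{nb_{kl}}.\tag{3}$$
For a nonempty set $S\subsetneq[N]$, let $\beta(S)$ be the minimum of $\beta_{kl}(n)$ over the links leaving $S$. Let $\beta([N])\triangleq\Lambda$. The *packing functional* is
$$\Phi_n\triangleq\max\Big\{\sum_{j}\beta(S_j):\ S_1,S_2,\dots\subseteq[N]\text{ nonempty and disjoint}\Big\}.\tag{4}$$

In a *broadcast* network, node $k$ sends one message, at rate $b_k$, on all its outgoing links. We then set $\kappa_k\triangleq1-4^{-b_k}$ and
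$$\Gamma\triangleq\max\Big\{\sum_kr_k:\ r_k\ge0,\ \ r_k+\sum_{l\ne k}\kappa_lr_l\le1\ \text{ for all }k\Big\}.\tag{5}$$

## III. Relay Multitask LMS

Fix a small $\delta>0$, and set
$$G\triangleq\lceil N\log L/\delta\rceil,\qquad\gamma\triangleq\log G,\qquad\underline b\triangleq\min\{1,\min_{(k,l)}b_{kl}\}.$$
Node $k$ holds a sparse *anchor* $\boldsymbol v_k$ and averages LMS steps taken from it:
$$\boldsymbol\psi_{k,n}=\boldsymbol\psi_{k,n-1}+\frac1{n'}\Big[\boldsymbol v_k+\boldsymbol x_{k,n}(d_{k,n}-\boldsymbol x_{k,n}^\top\boldsymbol v_k)-\boldsymbol\psi_{k,n-1}\Big].\tag{6}$$
Here $n'$ counts the samples since the anchor was last set. This update costs $O(L)$ operations. A normalized entry $y$ is converted into integer *evidence* by
$$q(y)\triangleq\min\Big\{G,\ \big\lfloor\big((1-\delta)y^2/2-2\gamma\big)_+\big\rfloor\Big\}.\tag{7}$$
A tap crosses a link once its accumulated evidence is so large that few inactive taps would reach it. It then collects the evidence of the receiver, which may let it cross a slower link.

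**Algorithm 1** Relay multitask LMS

*Warm-up:* Start from $\boldsymbol v_k=\boldsymbol 0$. Repeat $G$ times: run (6) on $sG^3$ new samples, keep the $s$ entries of largest magnitude, project onto the ball of radius $\sqrt L$, and take the result as the anchor. Then freeze the anchor and keep running (6).

*Epochs:* Let $\tau_0=\lceil sG^5/\underline b\rceil$ and $\tau_{j+1}=\lceil(1+\delta)\tau_j\rceil$. At each $\tau=\tau_j$, with $n'=\tau-sG^4$:

1. Set $y_{k,m}=\sqrt{n'}\,[\boldsymbol\psi_{k,\tau}]_m$. Create a table $\boldsymbol Q_{k,m}\in\mathbb Z^N$ with $q(y_{k,m})$ in position $k$ and zeros elsewhere.
2. Run $N^2$ rounds of $\lfloor\delta\tau/N^2\rfloor$ instants. In each round, send on link $(k,l)$ the records $(m,\boldsymbol Q_{k,m})$ with $\|\boldsymbol Q_{k,m}\|_1>t_{kl}\triangleq\beta_{kl}(\tau)+7\gamma$, up to $H_{kl}\triangleq\lfloor\tau b_{kl}/G^4\rfloor$ of them. The receiver merges tables by entrywise maximum.
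3. Node $k$ *accepts* tap $m$ if $\|\boldsymbol Q_{k,m}\|_1>t_*\triangleq\Lambda+7\gamma$. For $\tau_{j+1}\le n<\tau_{j+2}$, it outputs $\boldsymbol\psi_{k,\tau}$ restricted to its accepted taps.

A record, or a blank, takes at most $G^2$ bits, and a round offers at least $\tau b_{kl}/G^2$ bits. The rates are therefore respected. If all outgoing links of a node have the same rate, they carry the same message.

With a common source, a node can also correlate the residuals of other nodes with its own regressors. We compress these residuals. By the Gaussian rate-distortion theorem [24], there exist $\varepsilon\in(0,1)$, a block length $p$, and quantizers $\mathrm{VQ}_k$ on $\mathbb R^p$ of rate below $b_k-\varepsilon$ such that
$$\big|\sqrt{\kappa_k'}-\sqrt{\kappa_k}\big|\le\delta,\qquad\kappa_k'\triangleq\mathbb E\|\mathrm{VQ}_k(\boldsymbol g)\|^2/p,\qquad\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol I_p).$$
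The codewords are taken to be the centroids of their cells. Hence $\mathbb E\,\mathrm{VQ}_k(\boldsymbol g)=\boldsymbol 0$ and $\mathbb E\langle\boldsymbol g,\mathrm{VQ}_k(\boldsymbol g)\rangle=p\kappa'_k$.

**Algorithm 2** Relay multitask LMS for a common source

Run Algorithm 1 with every rate set to $\varepsilon$, with three additions:

1. After the warm-up, node $k$ broadcasts the blockwise quantization $\hat e_{k,i}$ of its residuals $e_{k,i}=d_{k,i}-\boldsymbol x_i^\top\boldsymbol v_k$.
2. For $l\ne k$, position $l$ of $\boldsymbol Q_{k,m}$ starts at $q(\hat y_{l,m})$, where $\hat y_{l,m}=(n'\kappa_l')^{-1/2}\sum_i[\boldsymbol x_i]_m\hat e_{l,i}$.
3. If $[\boldsymbol v_k]_m\neq0$, position $k$ starts at $G$.

Snapshots are taken at block boundaries, and relaying starts once the last block has arrived. This shifts the schedule by $O(p)$ instants, which the slack in the rounds absorbs.

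## IV. Network Functionals Evaluation

### A. The functional $\Phi_n$

In a strongly connected broadcast network with $N\ge2$, write $\beta_k=\log_+(L/(nb_k))$. Every proper set $S$ has $\beta(S)=\beta_k$ for some $k\in S$, and $\beta(\{k\})=\beta_k$. Whatever the topology, therefore,
$$\Phi_n=\max\Big\{\Lambda,\ \sum_{k}\beta_k\Big\}.\tag{8}$$

For general rates, consider for each $t\ge0$ the subgraph of links with $\beta_{kl}(n)<t$. As $t$ varies, its strongly connected components form a tree under inclusion [23]. If a proper set $S$ has $\beta(S)=t$, no link of this subgraph leaves $S$. Then $S$ contains a component $S'$ that no such link leaves, and $\beta(S')\ge t$. Thus (4) may be restricted to the sets of the tree. It follows that $\Phi_n=\phi([N])$, where
$$\phi(S)=\max\Big\{\beta(S),\sum_{S'\text{ child of }S}\phi(S')\Big\}.\tag{9}$$

### B. The functional $\Gamma$

Put $P=\sum_l\kappa_lr_l$. The constraints in (5) read $P+4^{-b_k}r_k\le1$. At a nonzero vertex with support $A$, those with $k\notin A$ are slack, so all those with $k\in A$ are tight. Solving them gives a feasible point for every nonempty $A$. Hence
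$$\Gamma=\max_{A\ne\emptyset}\frac{\sum_{k\in A}4^{b_k}}{1+\sum_{k\in A}(4^{b_k}-1)}.\tag{10}$$
For equal rates $b$, this is $N/[1+(N-1)(1-4^{-b})]$.

## V. Performance and Optimality Analyses

### A. Independent regressors

**Theorem 1.** *(Optimal learning curve)* Assume **A1** and **A2**, and let the network be strongly connected. There are absolute constants $C,\delta_0,L_0$ such that, for $0<\delta\le\delta_0$, $L\ge L_0$ and $n\ge sG^6/\underline b$,
$$\Big|R_n^\star-\frac{2s}{n}\Phi_n\Big|\le C\,\frac sn\Big(\delta\,\Phi_n+\frac{N\gamma}{\delta}\Big).\tag{11}$$
The worst-case error of Algorithm 1 satisfies the same bound, at all such $n$ simultaneously.

*Proof:* The evidence for a missed tap is trapped in disjoint sets of nodes, which gives the upper bound (Appendix A). Conversely, signals just below the exit thresholds of disjoint sets cannot be located by any strategy (Appendices B and C). ■

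**Remark 1:** Let $L\to\infty$ with $n\underline b\ge s(N\log L)^7$ and $\Phi_n/(N\log(N\log L))\to\infty$. Letting $\delta\to0$ slowly gives $R_n^\star=(2+o(1))s\Phi_n/n$. The network may grow with $L$. Unlimited rates give $\Phi_n=\Lambda$, while $N$ isolated nodes correspond to $N\Lambda$.

**Remark 2:** Fix $N\ge2$, let all rates equal $b$, and let $s\le L^{1-c}$ for some $c>0$. By (8), the centralized error is attained to first order if and only if
$$nb\ \ge\ s^{1/N}L^{1-1/N-o(1)}.$$
The same exponents appear for set intersection in [14], [15]. Below this threshold, the error per node is $(2s/n)\log(L/(nb))$ to first order, whatever the size and topology of the network.

### B. Common source

**Theorem 2.** *(Optimal learning curve with a common source)* Assume **A1** and **A2′**. Fix $N\ge2$ and broadcast rates $b_1,\dots,b_N>0$, and let every node hear every other. As $L\to\infty$, uniformly over $1\le s\le L$ and $n\ge s(\log L)^7$,
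$$R_n^\star=\frac{2s}{n}\Big[\max\Big\{\log\frac Ls,\ \Gamma\log_+\frac Ln\Big\}+o(\log L)\Big].\tag{12}$$
Algorithm 2 attains (12) up to an additional $O(\delta\log L)$ inside the brackets.

*Proof:* The upper bound is proved in Appendix D. For the converse, we first bound what the messages reveal about a regressor that no node has seen. We then show that the observed regressors behave, on average, like unseen ones. See Appendix E. ■

**Remark 3:** On the same network, Theorem 1 gives (12) with $\Gamma$ replaced by $N$. Under **A2′**, rates $b_k\ge1$ give $\Gamma<4/3$ for every $N$. Spatial independence can therefore change the optimal error by a factor proportional to the network size. In particular, when $s\le L^{1-c}$, a common source permits centralized accuracy to first order exactly when $n\ge s^{1/\Gamma}L^{1-1/\Gamma-o(1)}$.

## VI. Illustrative Examples

The following values are evaluations of the asymptotic formulas, not simulations.

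### A. Two arrays

Take the topology of [1, Sec. VI-C]: two chains of ten nodes, joined pairwise. Suppose (3) equals $\beta_{\rm in}$ inside the chains and $\beta_{\rm out}\ge\beta_{\rm in}$ between them. Under **A2**, recursion (9) gives
$$\Phi_n=\max\{\Lambda,\ 2\beta_{\rm out},\ 20\beta_{\rm in}\}.$$
The slower links between the arrays matter only when $\beta_{\rm out}>\max\{10\beta_{\rm in},\Lambda/2\}$.

### B. One bit per sample

Table I compares the two models for twenty fully connected nodes.

TABLE I. Optimal error per node, in units of $2s\log L/n$.

| $(s,n)$ | No cooperation | **A2**, $b=1$ | **A2′**, $b=1$ | Centralized |
|---|---|---|---|---|
| $(L^{0.05},L^{0.1})$ | 0.95 | 0.90 | 0.0590 | 0.0475 |
| $(L^{0.25},L^{0.5})$ | 0.75 | 0.50 | 0.0375 | 0.0375 |
| $(L^{0.25},L^{0.9})$ | 0.75 | 0.10 | 0.0375 | 0.0375 |

## VII. Conclusion

We determined the first-order value of cooperation in jointly sparse networks with rate-limited links, and gave online algorithms that attain it. Independent regressors and a common source obey different laws. The results concern long filters and fixed parameters, and the warm-up was not optimized. Colored or tapped-delay-line regressors remain open, as does the exact law for a common source on a multihop network.

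## Appendix A. Upper Bound in Theorem 1

We may assume that $G$ is large, $N\le\delta G/5$ and $L\le e^{\delta G}$. Since $\tau b_{kl}\ge s$, we have $t_{kl}\le t_*<G$.

*1) Local errors.* Condition on an anchor. Put $\boldsymbol\Delta=\boldsymbol w_k^\star-\boldsymbol v_k$, $\sigma^2=1+\|\boldsymbol\Delta\|^2$, and $\xi_{k,m}=\sqrt{n'}[\boldsymbol\psi_{k}-\boldsymbol w_k^\star]_m$. Then $\sqrt{n'}\xi_{k,m}$ is a sum of $n'$ independent copies of
$$[\boldsymbol x]_m(\boldsymbol x^\top\boldsymbol\Delta+z)-[\boldsymbol\Delta]_m.$$
This variable has the law of $c_+(g_1^2-1)-c_-(g_2^2-1)$, where $g_1,g_2$ are independent standard Gaussians and $c_\pm=(\sigma\pm[\boldsymbol\Delta]_m)/2$. For $|\alpha|<1/(2\sigma)$, its log-moment generating function at $\alpha$ is at most $\alpha^2(1+2\|\boldsymbol\Delta\|^2)/(2(1-2\sigma|\alpha|))$. For $n'\ge G^3$ and $0<t\le2G$, Bernstein's inequality [25] gives
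$$\mathbb P\big\{\xi_{k,m}^2\ge2t(1+2\|\boldsymbol\Delta\|^2)(1+2/G)^2\big\}\le2e^{-t}.\tag{13}$$

Keeping the $s$ largest entries of $\boldsymbol\psi$ gives squared error at most $5s\|\boldsymbol\psi-\boldsymbol w_k^\star\|_\infty^2$, because a discarded active entry has true magnitude at most $2\|\boldsymbol\psi-\boldsymbol w_k^\star\|_\infty$. Projection does not increase the error. By (13) with $t=G$, a warm-up block therefore replaces $\|\boldsymbol\Delta\|^2$ by at most $15(1+2\|\boldsymbol\Delta\|^2)/G^2$, except with probability $2Le^{-G}$.

Let $\mathcal A_0$ be the event that all final anchors satisfy $\|\boldsymbol\Delta\|^2\le21/G^2$. Iterating $G$ times gives $\mathbb P(\mathcal A_0^c)\le2NLGe^{-G}$. Given anchors in $\mathcal A_0$, at any snapshot,
$$\mathbb E\,\xi_{k,m}^2\le2,\qquad\mathbb P\{(1-\delta)\xi_{k,m}^2/2\ge t\}\le2e^{-t}\quad(0<t\le2G).\tag{14}$$

*2) Inactive taps.* Keep this conditioning. For an inactive tap, $y_{k,m}=\xi_{k,m}$, so $\mathbb P\{q(y_{k,m})\ge j\}\le2e^{-j}/G^2$ for $1\le j\le G$. Thus $\mathbb Ee^{q(y_{k,m})}\le1+2/G$. By **A2** and Markov's inequality,
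$$\mathbb P\Big\{\sum_kq(y_{k,m})>t\Big\}\le2e^{-t}.\tag{15}$$
No table for tap $m$ has a sum above $\sum_kq(y_{k,m})$. Hence the expected number of inactive taps that are ever eligible on $(k,l)$ is at most $2Le^{-t_{kl}}\le2\tau b_{kl}G^{-7}$.

Call it an *overflow* if some link has more than $H_{kl}$ eligible records. We have $H_{kl}-(N+1)s\ge\tau b_{kl}/(2G^4)$. By Markov's inequality, the probability of an overflow is at most $4N^2/G^3\le4/G$.

*3) Missed taps.*

**Lemma 1.** Without overflow, each tap is accepted by all nodes or by none. In the second case, $\sum_kq(y_{k,m})\le\Phi_\tau+7N\gamma$.

*Proof:* For a given tap, each table entry changes at most once. The tables therefore reach a fixed point within $N^2$ rounds. Call $(k,l)$ *open* if $\|\boldsymbol Q_{k,m}\|_1>t_{kl}$ at this fixed point. Along an open link, $\boldsymbol Q_{l,m}\ge\boldsymbol Q_{k,m}$ entrywise. All links out of an accepting node are open, so strong connectivity gives the first claim.

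Suppose no node accepts. Let $S_1,S_2,\dots$ be those strongly connected components of the graph of open links that no open link leaves. The nodes of $S_j$ share one table. Its sum is at most $\beta(S_j)+7\gamma$, with $\beta$ evaluated at time $\tau$, because every link leaving $S_j$ is closed and no node accepts. Every node $k$ reaches some $S_j$ along open links, and the table of that set contains $q(y_{k,m})$. Summing over $j$ proves the lemma. ■

*4) Risk.* The estimate at time $n$ comes from a snapshot with $n'\ge(1-4\delta)n$ and $\Phi_\tau\le\Phi_n+N$. Put $\theta_{k,m}=\sqrt{n'}[\boldsymbol w_k^\star]_m$. After multiplication by $n'$, the loss at $(k,m)$ is $\xi_{k,m}^2$ on acceptance and $\theta_{k,m}^2$ on rejection. Rejection forces $q(y_{k,m})<G$, so this loss is always at most $CG+2\xi_{k,m}^2$.

Let $\mathcal A=\mathcal A_0\cap\{\max_{k,m}\xi_{k,m}^2\le3G\}$, so that $\mathbb P(\mathcal A^c)\le e^{-G/2}$. Since $\|\boldsymbol\Delta\|^2\le4L$ always, $\mathbb E\xi_{k,m}^4\le CL^2$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $CNL(G+L)e^{-G/4}\le1$.

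On $\mathcal A$, inactive taps contribute at most $3GN\cdot2Le^{-t_*}\le sN$, by (15). Active taps in the presence of an overflow contribute at most $sN\cdot CG\cdot4/G$.

It remains to treat an active tap without overflow. Write $\boldsymbol\xi_m,\boldsymbol y_m,\boldsymbol\theta_m$ for the vectors indexed by $k$. If the tap is accepted, its loss is $\|\boldsymbol\xi_m\|^2$. Otherwise, Lemma 1 and (7) give $(1-\delta)\|\boldsymbol y_m\|^2/2\le\Phi_\tau+10N\gamma$, and its loss is
$$\|\boldsymbol\theta_m\|^2\le(1+\delta)\|\boldsymbol y_m\|^2+(1+1/\delta)\|\boldsymbol\xi_m\|^2.\tag{16}$$
By (14), the total risk is at most $(s/n')[2(1+3\delta)\Phi_n+CN(\gamma+1/\delta)]$. This is the upper bound in (11). ■

## Appendix B. A Reduction for Both Converses

Fix a strategy and a time $n$. Let $\boldsymbol u_{k,m}\in\mathbb R^n$ collect the $m$-th entries of the regressors of node $k$, and let $\boldsymbol z_k\in\mathbb R^n$ collect its noises.

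*The prior.* Take disjoint node sets $S_j$, one node $k_j\in S_j$ in each, and numbers $0\le r_j\le\log L$. Put $a_j=\sqrt{2r_j/n}$. Form $s$ disjoint blocks of $D=\lfloor L/s\rfloor$ taps. Independently, each block is empty with probability $\delta$, and otherwise has one uniformly chosen active tap. An active tap has value $a_j$ at node $k_j$, for each $j$, and zero at all other nodes. Let $V$ be the active set. This prior is supported in $\mathcal W$.

For a tap $m$ in a block, let $\mathbb E_m$ condition on $m$ being active, and let $\mathbb E_m^0$ condition on its block being empty. Given the other blocks, the likelihood ratio of the data between these two cases is $\prod_j\lambda_{j,m}$, where
$$\lambda_{j,m}=\exp\big(a_j\langle\boldsymbol u_{k_j,m},\boldsymbol z_{k_j}\rangle-a_j^2\|\boldsymbol u_{k_j,m}\|^2/2\big).\tag{17}$$

*The transcript.* Let $\mathcal G$ be a collection of variables that includes $V$, the shared randomness, and the data of all nodes outside the sets. Let the variables $Y_j$ be independent given $\mathcal G$, and suppose that $(\mathcal G,Y_j)$ determines the data of $S_j$. Let $\Pi_j$ consist of the messages leaving $S_j$, of total length at most $B_j$ bits. Put $\Pi=(\Pi_j)_j$.

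Given $\mathcal G$, a candidate transcript $\pi$ determines all messages entering each set. By induction on time, $\Pi=\pi$ exactly when every $S_j$, fed with those messages, emits $\pi_j$. For each $j$ this is a condition on $Y_j$ alone. Hence the $Y_j$ remain independent given $(\mathcal G,\Pi)$, and the estimate of node $k_j$ is a function of $(\mathcal G,\Pi,Y_j)$.

Moreover, $\Pi_j$ determines $\Pi$ given $\mathcal G$ and $(Y_i)_{i\ne j}$. Therefore
$$I(Y_j;\Pi\mid\mathcal G)\le I\big(Y_j;\Pi\mid\mathcal G,(Y_i)_{i\ne j}\big)\le B_j.\tag{18}$$

For positive constants $T_j$ and $M_j$, define
$$\bar\lambda_{j,m}=\min\{\lambda_{j,m},T_j\},\qquad Z_{j,m}=\mathbb E[\bar\lambda_{j,m}\mid\mathcal G,\Pi],\qquad F_m=\prod_j\min\{Z_{j,m},M_j\}.$$
Let $\bar F$ be the average of $\mathbb E_m^0F_m$ over the $sD\ge L/2$ taps in the blocks.

**Lemma 2.** The Bayes risk of node $k_j$ is at least
$$(1-\delta)\frac{2sr_j}{n}\Big(2\bar F-1-\frac{4s}{L}T_j\prod_{i\ne j}M_i\Big).\tag{19}$$

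*Proof:* Assume $a_j>0$. On each block, project the estimate onto the set of nonnegative vectors with sum at most $a_j$. This does not increase the loss. Write the resulting entries as $a_jf_m$. Then $f_m\in[0,1]$, and the average of $\mathbb E_m^0f_m$ is at most $1/D\le2s/L$. By change of measure and conditional independence,
$$\begin{aligned}\mathbb E_m(1-f_m)&\ge\mathbb E_m^0\Big[(1-f_m)\prod_i\bar\lambda_{i,m}\Big]\\&\ge\mathbb E_m^0\Big[\mathbb E[(1-f_m)\bar\lambda_{j,m}\mid\mathcal G,\Pi]\prod_{i\ne j}\min\{Z_{i,m},M_i\}\Big]\\&\ge\mathbb E_m^0F_m-T_j\Big(\prod_{i\ne j}M_i\Big)\mathbb E_m^0f_m.\end{aligned}$$
Tap $m$ is active with probability $(1-\delta)/D$. It then costs $a_j^2(1-f_m)^2\ge a_j^2(2(1-f_m)-1)$. Summing over $m$ gives (19). ■

We shall also use the Donsker–Varadhan inequality [25]:
$$\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h.\tag{20}$$

## Appendix C. Lower Bound in Theorem 1

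Take sets $S_j$ attaining (4), and put
$$r_j=(1-2\delta)\beta(S_j)-2\gamma/\delta,\qquad T_j=e^{\beta(S_j)}G^{-4},\qquad M_j=1.$$
Discard the sets with $r_j\le0$. Include all noises in $\mathcal G$, and let $Y_j$ be the regressors of $S_j$. Since $\beta(S_j)>0$, definition (3) allows $B_j=N^2Le^{-\beta(S_j)}$.

Fix $j$ and drop it from the notation. We have
$$(1-Z_m)_+\le\big|1-\mathbb E[\lambda_m|\mathcal G]\big|+\mathbb E[\lambda_m-\bar\lambda_m|\mathcal G]+\big(\mathbb E[\bar\lambda_m|\mathcal G]-Z_m\big)_+.\tag{21}$$
We show that each term has $\mathbb E_m^0$-expectation at most $1/G$, on average over $m$.

*First term.* The variable $\mathbb E[\lambda_m|\mathcal G]$ is the density ratio of $\mathcal N(\boldsymbol 0,(1+a^2)\boldsymbol I_n)$ to $\mathcal N(\boldsymbol 0,\boldsymbol I_n)$ at $\boldsymbol z$. Its mean is $1$. Its variance is $(1-a^4)^{-n/2}-1\le G^{-2}$, because $na^4=4r^2/n\le4G^{-4}$.

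*Second term.* Gaussian integration gives
$$\mathbb E\lambda_m^{1+\delta}=\big(1-\delta(1+\delta)a^2\big)^{-n/2}\le e^{\delta(1+2\delta)r}.$$
Hence $\mathbb E(\lambda_m-\bar\lambda_m)\le T^{-\delta}e^{\delta(1+2\delta)r}\le e^{4\delta\gamma-2\gamma}\le1/G$.

*Third term.* For $h\ge0$ and $\alpha>0$, we have $\log\mathbb E_Pe^{-\alpha h}\le-\alpha\mathbb E_Ph+\alpha^2\mathbb E_Ph^2/2$. Inserting this in (20) and optimizing over $\alpha$ gives
$$\mathbb E_Ph-\mathbb E_Qh\le\sqrt{2\,\mathbb E_Ph^2\ \mathrm{KL}(Q\|P)}.$$
Apply this to $h=\bar\lambda_m$, with $P$ and $Q$ the laws of $\boldsymbol u_m$ given $\mathcal G$ and given $(\mathcal G,\Pi)$, respectively. Since $\mathbb E\bar\lambda_m^2\le T$, the Cauchy–Schwarz inequality bounds the expectation of the third term by $\sqrt{2TI_m}$. Here $I_m$ is $I(\boldsymbol u_m;\Pi|\mathcal G)$ conditioned on the block of $m$ being empty.

That event has probability $\delta$, and the $\boldsymbol u_m$ are independent given $\mathcal G$. By (18),
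$$\delta\sum_mI_m\le\sum_mI(\boldsymbol u_m;\Pi|\mathcal G)\le B.$$
The average of $I_m$ is therefore at most $2N^2e^{-\beta(S)}/\delta\le G^2e^{-\beta(S)}/2$. By concavity, the average of $\sqrt{2TI_m}$ is at most $1/G$.

Since $F_m\ge1-\sum_j(1-Z_{j,m})_+$, we obtain $\bar F\ge1-3N/G\ge1-\delta$. Also $sT_j/L\le G^{-4}$, because $\beta(S_j)\le\Lambda$. Summing (19) over $j$ gives
$$R_n^\star\ge(1-4\delta)\frac{2s}n\sum_jr_j\ge\frac{2s}{n}\Big((1-6\delta)\Phi_n-\frac{2N\gamma}\delta\Big).\qquad■$$

## Appendix D. Upper Bound in Theorem 2

Fix $\delta$ small in terms of $N$, and put $\beta=\log_+(L/n)$. Constants in $O(\delta)$ do not depend on $\delta$; other constants may. Step 1 of Appendix A concerns one node at a time, so it remains valid. Condition on anchors in $\mathcal A_0$, and let $U$ be the union of their supports, so that $|U|\le Ns$.

*1) Residual geometry.* The vectors $(e_{k,i})_k$ are independent over $i$, with law $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ and $\boldsymbol\Sigma=\boldsymbol I_N+o(1)$. Collect the residuals over time as $\boldsymbol f_k=\boldsymbol e_k/\sqrt{n'}$ and $\hat{\boldsymbol f}_k=\hat{\boldsymbol e}_k/\sqrt{n'\kappa'_k}$.

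If $\boldsymbol\Sigma=\boldsymbol I_N$, these vectors have expected squared norm $1$, and $\mathbb E\langle\boldsymbol f_k,\hat{\boldsymbol f}_k\rangle=\sqrt{\kappa_k'}$. Inner products between different nodes then have mean zero. These expectations are continuous in $\boldsymbol\Sigma$, and each inner product is an average of independent subexponential block terms. All of them are thus within $\delta/(2N)$ of the stated values, except with probability $e^{-cn'}\le e^{-G}$. Add this event to $\mathcal A$, and condition on residuals for which it holds.

For $m\notin U$, we have $y_{k,m}=\langle\boldsymbol u_m,\boldsymbol f_k\rangle$ and $\hat y_{k,m}=\langle\boldsymbol u_m,\hat{\boldsymbol f}_k\rangle$, where $\boldsymbol u_m$ collects $[\boldsymbol x_i]_m$ over the same instants. Given the residuals, $\boldsymbol u_m$ is Gaussian with mean $\sum_l[\boldsymbol\Sigma^{-1}\boldsymbol\theta_m]_l\boldsymbol f_l$ and covariance at most $\boldsymbol I$. Hence
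$$y_{k,m}=\theta_{k,m}+O(\delta)\|\boldsymbol\theta_m\|+\eta_k,\qquad\hat y_{k,m}=\sqrt{\kappa_k}\,\theta_{k,m}+O(\delta)\|\boldsymbol\theta_m\|+\hat\eta_k,\tag{22}$$
where the $2N$ entries of $\boldsymbol\eta=(\eta_k,\hat\eta_k)_k$ are centered with variance at most $2$.

*2) Inactive taps.* For inactive $m\notin U$, choose one of $y_{k,m},\hat y_{k,m}$ for each $k$. The resulting vector $\boldsymbol Y$ is centered Gaussian with covariance at most $(1+\delta/2)\boldsymbol I_N$. Thus $\mathbb Ee^{(1-\delta)\|\boldsymbol Y\|^2/2}\le(2/\delta)^{N/2}$.

By a union bound over the $2^N$ choices, the probability that some table sum for tap $m$ exceeds $t$ is $O(e^{-t})$. This replaces (15). As in Appendix A, these taps, overflows and $\mathcal A^c$ contribute $O(s)$ to the normalized risk. Without overflow, the taps of $U$ are accepted by all nodes, and they also contribute $O(s)$ by (14).

*3) Active taps.* Take an active $m\notin U$ and suppose there is no overflow. All links have the same threshold $\beta+O(\gamma)$, which is at most $t_*$.

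If some node transmits $m$ in the first round, all nodes transmit it in the second, and their tables then coincide. The tap is either accepted by all, or $\sum_kq(y_{k,m})\le t_*$. By (16), this case contributes at most $2(1+3\delta)\Lambda+O(\gamma)$.

If no node transmits $m$, then for every $k$,
$$\frac{1-\delta}{2}\Big(y_{k,m}^2+\sum_{l\ne k}\hat y_{l,m}^2\Big)\le\beta+O(\gamma).$$
By (5), $\|\boldsymbol\theta_m\|^2\le\Gamma\max_k\big(\theta_{k,m}^2+\sum_{l\neq k}\kappa_l\theta_{l,m}^2\big)$. Together with (22), this gives
$$(1-O(\delta))\|\boldsymbol\theta_m\|\le\sqrt\Gamma\Big(\sqrt{2\beta+O(\gamma)}+\|\boldsymbol\eta\|\Big).$$

The two cases are disjoint. Each active tap therefore has expected normalized loss at most $(2+O(\delta))\max\{\Lambda,\Gamma\beta\}+O(\gamma)$. Since $\gamma=o(\log L)$ and $n'\ge(1-O(\delta))n$, the upper bound follows. ■

## Appendix E. Lower Bound in Theorem 2

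If only node 1 has a nonzero vector, that node can simulate the whole network. Theorem 1 with one node thus gives $R_n^\star\ge(2s/n)(\Lambda-o(\log L))$.

It remains to obtain the term $\Gamma\beta$, where $\beta=\log_+(L/n)$. Fix a small $\delta$. We may assume $\beta>(N+1)\delta\log L$, since otherwise this term is $O(\delta\log L)$. Let $(r_k)$ be a maximizer of (5), multiplied by $\beta-(N+1)\delta\log L$. Put
$$T_k=L^\delta e^{r_k},\qquad M_k=L^\delta e^{\kappa_kr_k},\qquad\text{so that}\qquad T_k\prod_{l\ne k}M_l\le\frac{L^{1-\delta}}{n}.\tag{23}$$
Apply Appendix B with $S_k=\{k\}$, $Y_k=\boldsymbol z_k$ and $B_k=nb_k$, and with the common regressors included in $\mathcal G$. By Lemma 2 and (23), it suffices to prove
$$\bar F\ge(1-\delta)(1+2\delta)^{-N}-o(1),\tag{24}$$
and then to let $\delta\to0$.

Let $\nu=\mathcal N(\boldsymbol 0,\boldsymbol I_n)$, and let $\nu_k$ be the law of $\boldsymbol z_k$ given $(\mathcal G,\Pi)$. For any $\boldsymbol u\in\mathbb R^n$, define
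$$\lambda_k(\boldsymbol u,\boldsymbol z)=e^{a_k\langle\boldsymbol u,\boldsymbol z\rangle-a_k^2\|\boldsymbol u\|^2/2},\qquad Z_k(\boldsymbol u)=\int\min\{\lambda_k(\boldsymbol u,\boldsymbol z),T_k\}\,d\nu_k(\boldsymbol z),$$
and $F(\boldsymbol u)=\prod_k\min\{Z_k(\boldsymbol u),M_k\}$. Then $F_m=F(\boldsymbol u_m)$.

A *replica* of node $k$ is a fresh draw from $\nu_k$. We write $\hat Z_k(\boldsymbol u)$ for the empirical version of $Z_k(\boldsymbol u)$ computed from a stated number of replicas.

*1) An unseen regressor.*

**Lemma 3.** Uniformly in $V$, $\ \mathbb E\big[\int F\,d\nu\mid V\big]\ge1-o(1)$.

*Proof:* Condition on $V$. Adjoin an independent $\boldsymbol u\sim\nu$ and $\lceil T_k\rceil\le L$ replicas of each node $k$. Call the joint law $\mathbb P$, and let $\tilde{\mathbb P}$ have density $\prod_k\lambda_k(\boldsymbol u,\boldsymbol z_k)$ with respect to it. The $\boldsymbol z_k$ are independent given $(\mathcal G,\Pi)$, so
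$$\mathbb EF(\boldsymbol u)\ge\tilde{\mathbb P}\big\{\lambda_k(\boldsymbol u,\boldsymbol z_k)\le T_k\text{ and }Z_k(\boldsymbol u)\le M_k\text{ for all }k\big\}.\tag{25}$$
Under $\tilde{\mathbb P}$, the vectors $\boldsymbol u$ and $\boldsymbol z_k-a_k\boldsymbol u$ are independent standard Gaussians. Hence $\log\lambda_k=r_k+O_P(\sqrt{\log L})$, and the first condition in (25) holds with probability $1-o(1)$.

On $\{Z_k(\boldsymbol u)>M_k\}$, Chebyshev's inequality gives $\hat Z_k(\boldsymbol u)>M_k/2$ with conditional probability at least $1-4/M_k$. It therefore suffices to show that, under $\tilde{\mathbb P}$,
$$\log\hat Z_k(\boldsymbol u)\le\kappa_kr_k+o_P(\log L).\tag{26}$$

Let $\boldsymbol a=(a_k)_k$. Under $\tilde{\mathbb P}$ the noises have covariance $\boldsymbol I_N+\boldsymbol a\boldsymbol a^\top$ at each instant. The divergence between the laws under $\tilde{\mathbb P}$ and $\mathbb P$ of all variables other than $\boldsymbol u$ is thus at most $n\|\boldsymbol a\|^4/4=o(1)$. High-probability statements about these variables may be checked under $\mathbb P$.

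Fix $k$ and write $a=a_k$. Let $\boldsymbol y_i$ be its replicas, and let $\boldsymbol\mu$ be the projection of $\boldsymbol z_k$ onto their convex hull. We need two such statements.

(a) All $\boldsymbol z_l$ and $\boldsymbol y_i$ have squared norm $n+O(\sqrt n\log L)$, and $\langle\boldsymbol z_l,\boldsymbol y_i\rangle=O(\sqrt n\log L)$ for $l\ne k$.

Indeed, by conditional independence, $(\boldsymbol y_i,(\boldsymbol z_l)_{l\ne k})$ has the law of $(\boldsymbol z_k,(\boldsymbol z_l)_{l\ne k})$. Bernstein's inequality and a union bound give (a).

(b) $\|\boldsymbol z_k-\boldsymbol\mu\|^2\ge n(4^{-b_k}-o_P(1))$.

To see this, condition on $\mathcal G$ and $(\boldsymbol z_l)_{l\neq k}$. There are then at most $2^{nb_k}$ transcripts. Draw the replicas for each of them in advance, independently of $\boldsymbol z_k$. Let $K=\lceil\log L\rceil$, and call a *center* any average of $K$ replicas of one transcript, with repetitions allowed. There are at most $2^{nb_k}L^K=2^{nb_k}e^{o(n)}$ centers.

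On event (a), sampling $K$ replicas according to the convex weights of $\boldsymbol\mu$ shows that some center lies within $2\sqrt{n/K}$ of $\boldsymbol\mu$. A ball of squared radius $nv$ has volume at most $(2\pi ev)^{n/2}$. On the shell in (a), the Gaussian density is at most $(2\pi e)^{-n/2}e^{o(n)}$. So $\boldsymbol z_k$ lies on this shell and within $\sqrt{nv}$ of a center with probability at most $2^{nb_k}v^{n/2}e^{o(n)}$. This tends to zero for each fixed $v<4^{-b_k}$, which proves (b).

Under $\tilde{\mathbb P}$, given all other variables,
$$\boldsymbol u\sim\mathcal N\Big(\zeta\sum_la_l\boldsymbol z_l,\ \zeta\boldsymbol I_n\Big),\qquad\zeta=\frac1{1+\|\boldsymbol a\|^2}.$$
Factor
$$\lambda_k(\boldsymbol u,\boldsymbol y_i)=e^{a\langle\boldsymbol u,\boldsymbol\mu\rangle-a^2\|\boldsymbol u\|^2/2}\ e^{a\langle\boldsymbol u,\boldsymbol y_i-\boldsymbol\mu\rangle}.$$
On event (a), the terms with $l\ne k$ and the factor $\zeta$ change the exponents below by $O((\log L)^2/\sqrt n)=o(1)$. The logarithm of the first factor is therefore $a^2\langle\boldsymbol z_k,\boldsymbol\mu\rangle-r_k+O_P(\sqrt{\log L})$. The logarithm of the conditional mean of the second factor is
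$$a^2\langle\boldsymbol z_k-\boldsymbol\mu,\boldsymbol y_i-\boldsymbol\mu\rangle+\frac{a^2}2\big(\|\boldsymbol y_i\|^2-\|\boldsymbol\mu\|^2\big)+o(1)\le r_k-\frac{a^2}2\|\boldsymbol\mu\|^2+o(1).$$
The inner product here is nonpositive because $\boldsymbol\mu$ is a projection. Averaging over $i$ and applying Markov's inequality gives
$$\log\hat Z_k(\boldsymbol u)\le\frac{a^2}{2}\big(\|\boldsymbol z_k\|^2-\|\boldsymbol z_k-\boldsymbol\mu\|^2\big)+O_P(\sqrt{\log L}).$$
By (a) and (b), this is (26). ■

*2) The observed regressors.* The function $F$ depends on the $\boldsymbol u_m$, so Lemma 3 does not apply to them directly. We approximate each level set of $(Z_k)_k$ by a set that carries little information about the regressors.

Let $\mathcal E$ be the set of taps in empty blocks. Then
$$\mathbb E\sum_{m\in\mathcal E}F(\boldsymbol u_m)=\bar F\,\mathbb E|\mathcal E|,\qquad\mathbb E|\mathcal E|\ge\delta L/2.\tag{27}$$
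Fix $\boldsymbol h\in\prod_k[1/L,M_k]$, and draw $J_k=\lceil T_k(\log L)^2/h_k\rceil$ replicas of node $k$. Define
$$U_{\boldsymbol h}=\{\boldsymbol u:Z_k(\boldsymbol u)>h_k\ \forall k\},\qquad\hat U=\{\boldsymbol u:\hat Z_k(\boldsymbol u)>(1+\delta)h_k\ \forall k\}.$$
Condition on $(\mathcal G,\Pi)$ and fix $\boldsymbol u$. By the multiplicative Chernoff bounds, each of the implications
$$\boldsymbol u\in U_{(1+2\delta)\boldsymbol h}\ \Rightarrow\ \boldsymbol u\in\hat U,\qquad\boldsymbol u\in\hat U\ \Rightarrow\ \boldsymbol u\in U_{\boldsymbol h}\tag{28}$$
fails with probability at most $\epsilon_L\triangleq Ne^{-\delta^2(\log L)^2/8}$.

Compare the joint law of $(\mathcal G,\Pi,\text{replicas})$ with a reference law in which the replicas are instead independent draws from $\nu$. By (18), the divergence is
$$\sum_kJ_k\,I(\boldsymbol z_k;\Pi|\mathcal G)\le\sum_kJ_knb_k.$$
The set $\hat U$ depends on the replicas only. Under the reference law, given $V$ and the replicas, the count $X=|\{m\in\mathcal E:\boldsymbol u_m\in\hat U\}|$ is binomial with parameters $|\mathcal E|$ and $\nu(\hat U)$. Thus $\exp\big((1-e^{-\delta})|\mathcal E|\nu(\hat U)-\delta X\big)$ has reference mean at most $1$. By (20), under the true law,
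$$\mathbb EX\ge(1-\delta)\,\mathbb E\big[|\mathcal E|\,\nu(\hat U)\big]-\frac1\delta\sum_kJ_knb_k.$$
Combining this with (28) gives
$$\mathbb E\sum_{m\in\mathcal E}\mathbb 1\{\boldsymbol u_m\in U_{\boldsymbol h}\}\ge(1-\delta)\,\mathbb E\big[|\mathcal E|\,\nu(U_{(1+2\delta)\boldsymbol h})\big]-\frac1\delta\sum_kJ_knb_k-2L\epsilon_L.\tag{29}$$

Integrate (29) over $\boldsymbol h$. For every $\boldsymbol u$, we have $\int\mathbb 1\{\boldsymbol u\in U_{\boldsymbol h}\}\,d\boldsymbol h\le F(\boldsymbol u)$, while
$$\int\mathbb 1\{\boldsymbol u\in U_{(1+2\delta)\boldsymbol h}\}\,d\boldsymbol h\ge(1+2\delta)^{-N}F(\boldsymbol u)-\frac1L\sum_k\prod_{l\ne k}M_l.$$
The last term is $o(1)$ by (23). Since $h_k\le M_k\le T_k$, we have $J_k\le2T_k(\log L)^2/h_k$. Using (23) again,
$$\int J_knb_k\,d\boldsymbol h\le2nb_k(\log L)^2\log(LM_k)\,T_k\prod_{l\ne k}M_l=o(L).$$
The integral of $2L\epsilon_L$ is $o(1)$, because the domain has polynomial volume. Therefore
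$$\mathbb E\sum_{m\in\mathcal E}F(\boldsymbol u_m)\ge(1-\delta)(1+2\delta)^{-N}\,\mathbb E\Big[|\mathcal E|\int F\,d\nu\Big]-o(L).$$
Since $V$ determines $\mathcal E$, Lemma 3 and (27) give (24). ■
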